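# The Limiting Privacy Curves of Noise Addition in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical query is usually made private by adding noise, and the resulting privacy is described by an ROC function. In one dimension, every nontrivial symmetric ROC function comes from some noise. In high dimensions, Dong, Su and Zhang showed that log-concave noise satisfying two regularity conditions has a Gaussian ROC function in most directions. We determine all the limits that can occur with no conditions on the density. They are exactly the mixtures of products $g\otimes g^{-1}$ of an ROC function with its mirror image.

We then compute how much of an $(\varepsilon,\delta)$ budget high-dimensional noise can spend. For $\delta\le\frac14\tanh(\varepsilon/4)$, the largest total variation, averaged over directions, converges exponentially fast to $\tanh(\varepsilon/4)+2e^{-\varepsilon/2}\delta$. Log-concave noise spends much less. In most directions, $(\varepsilon,\delta)$-differential privacy alone implies Gaussian differential privacy up to an additive $O(\delta)$, with an asymptotically sharp parameter.

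## 1 Introduction

Let $f$ be an $n$-dimensional query with $\ell_2$-sensitivity 1. The basic way to release it with differential privacy (DP) [DMNS06] is
$$M(D)=f(D)+X.$$
An adversary must then distinguish $X$ from $X+v$, where $v=f(D')-f(D)$. The best achievable type I and type II errors form the ROC function $T[X,X+v]$. The mechanism is $(\varepsilon,\delta)$-DP when all these curves lie above a polygon $f_{\varepsilon,\delta}$, and any gap between curve and polygon is unspent budget.

For a concrete case, take $\varepsilon=1$ and $\delta=10^{-5}$. This budget allows a total variation distance of $0.462$ between the two outputs. In one dimension some noise attains this value, because every nontrivial symmetric ROC function is realized by noise addition [AV23]. The optimally calibrated Gaussian mechanism [BW18] reaches only $0.107$.

Dong, Su and Zhang [DSZ21] argued that this freedom of design disappears in high dimensions. They proved that $T[X,X+v]$ approaches a Gaussian curve $G_\mu$ for most unit vectors $v$, provided $X$ is log-concave and satisfies two conditions, called (D1) and (D2). They verified the conditions for densities proportional to $e^{-\|x\|_p^\alpha}$. A designer is free to violate these conditions, however, which raises two questions.

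- **(Q1)** Which ROC functions can *arbitrary* noise have in most directions when the dimension is high?
- **(Q2)** How much of the budget can such noise spend, and what does log-concavity alone force?

Our first result answers (Q1) completely. For $g=T[P,Q]$, let $g^{-1}=T[Q,P]$ be its reflection in the diagonal, and let $\otimes$ denote composition of mechanisms [DRS22].

**Theorem 1.1 (Informal version of Theorem 3.1 and Corollary 3.2).** *An ROC function is the limit, in most directions, of some sequence of noises of growing dimension if and only if it is a mixture of functions $g\otimes g^{-1}$. The direction-averaged ROC function of any noise in $\mathbb R^n$ is within $1/n$ of such a mixture.*

The Gaussian curve is one possible limit, since $G_\mu=G_{\mu/\sqrt2}\otimes G_{\mu/\sqrt2}$. The polygon $f_{\varepsilon,\delta}$ and the curve of the Laplace mechanism are not. The next theorem measures the loss.

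**Theorem 1.2 (Informal version of Theorem 4.1).** *Let $\delta\le\frac14\tanh(\varepsilon/4)$. The supremum of the direction-averaged total variation over all $(\varepsilon,\delta)$-DP noise in $\mathbb R^n$ is*
$$\tanh(\varepsilon/4)+2e^{-\varepsilon/2}\delta+O\big(\sqrt n\,(2/e)^{n/2}\big).$$

For $\delta=0$ the one-dimensional value is $\tanh(\varepsilon/2)$, so by this measure high dimension halves $\varepsilon$. The extremal noise we construct oscillates. For log-concave noise, the Gaussian curve returns as a privacy guarantee, without (D1) or (D2).

**Theorem 1.3 (Informal version of Theorem 5.1).** *Every log-concave $(\varepsilon,\delta)$-DP noise satisfies $\mu$-Gaussian differential privacy (GDP) on average over directions, up to an additive $O(\delta)$. For fixed $\varepsilon$, as $n\to\infty$ and $\delta\to0$ at any rates,*
$$\mu\sim\frac{\varepsilon}{\sqrt{n(1-\delta^{2/n})}},$$
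*and the constant is sharp.*

In the numerical example, as $n\to\infty$, arbitrary noise can reach $0.245$ and log-concave noise cannot exceed $0.111$. The averaged bounds are also worst-case privacy guarantees whenever the noise is spherically symmetric or randomly rotated (Section 2).

**Related work.** The table lists what is known about the curves that noise can realize.

| Reference | Noise | Conclusion |
|---|---|---|
| [AV23] | any, $n=1$ | every nontrivial symmetric curve occurs |
| [DSZ21] | log-concave with (D1), (D2) | the limit is Gaussian |
| [AD22] | any pure DP noise, $n\ge2$ | $f_{\varepsilon,0}$ is never attained exactly |
| This work | any | all limits, and the exact usable budget |
| This work | any log-concave | DP implies approximate GDP, with sharp constant |

Awan and Dong [AD22, Remark 4.5] also suggest asking for a curve to be attained in every direction. Wei, Bienstock and Polychroniadou [WBP26] address the complementary question of accuracy. They show that for small $\delta$ no noise asymptotically beats the Gaussian in mean squared error.

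The closest quantitative result comes from local privacy. Building on [KOV16], Yoshida [Yos20, Lemma 5.3] maximizes the average pairwise divergence among finitely many mutually $(\varepsilon,0)$-indistinguishable distributions. Applied to a regular simplex of shifts, this gives the upper bound $(1+1/n)\tanh(\varepsilon/4)$ when $\delta=0$. Theorem 1.2 adds the exact dependence on $\delta$, the exponential rate, and attainment by additive noise.

Theorem 1.1 is an analogue of Schoenberg's theorem on radial positive definite functions [Sch38]. In different coordinates, its class of limits appears in Mai's description of exchangeable max-stable sequences [Mai20]. Our use of the bottom of the spectrum of spherical averaging follows work on distance-avoiding sets [OV10].

## 2 ROC Functions and Their Averages

Throughout, $n\ge2$, $\varepsilon>0$ and $0\le\delta<1$. A *noise* is a random vector $X\in\mathbb R^n$ with a density $p$. We write $|\cdot|$ for the Euclidean norm and $\theta$ for an independent uniform point of $S^{n-1}$. The variable $Z$ is standard normal, with CDF $\Phi$.

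**ROC function and overlap.** The value $T[P,Q](\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. The two standard families are
$$G_\mu(\alpha)=\Phi(-\Phi^{-1}(\alpha)-\mu),\qquad f_{\varepsilon,\delta}(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}.$$
We encode $g=T[P,Q]$ by its *overlap*
$$O_g(t)=\min_\alpha\,\{g(\alpha)+e^t\alpha\}=\int\min(dQ,e^t\,dP),\qquad t\in\mathbb R .$$
By convex duality, $g(\alpha)=\sup_t\{O_g(t)-e^t\alpha\}$; see [Tor91, DRS22]. The total variation is $\mathrm{TV}(g)=1-O_g(0)$. The same duality shows that
$$d(g,h)=\sup_t\frac{|O_g(t)-O_h(t)|}{1+e^t}$$
is the Lévy distance between the two curves. The functions $O_g(t)/(1+e^t)$ are 1-Lipschitz and bounded by $e^{-|t|}$. Hence convergence in $d$ is equivalent to pointwise convergence of overlaps.

Write $T_v=T[X,X+v]$. Its overlap is
$$O_v(t)=\int\min\{p(x),e^tp(x+v)\}\,dx .$$
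We call $X$ *$(\varepsilon,\delta)$-DP* if $O_v(\varepsilon)\ge1-\delta$ for all $|v|\le1$.

**Averaging over directions.** A *mixture* of ROC functions is obtained by choosing one of the testing problems at random and revealing the choice. Its overlap is the average of the overlaps. In particular,
$$\bar T_X=T[(\theta,X),(\theta,X+\theta)]\quad\text{has overlap}\quad\bar O(t)=\mathbb E\,O_\theta(t).$$
Since $\theta$ and $-\theta$ have the same law, $\bar O(-t)=e^{-t}\bar O(t)$.

This average has an operational meaning. Draw a uniformly random orthogonal matrix $U$ and release $(U,f(D)+UX)$. If $|f(D')-f(D)|=r\in(0,1]$, the ROC function of this release is $\bar T_{X/r}$. The noise $X/r$ inherits $(\varepsilon,\delta)$-DP and log-concavity from $X$. Thus our lower bounds on $\bar T_X$ hold for the rotated mechanism on every pair of neighboring datasets. Spherically symmetric noise needs no rotation.

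**Overlaps as inner products.** Define unit vectors in $L^2(\mathbb R^n\times\mathbb R)$ by
$$F_t(x,s)=e^{(s-t)/2}\,\mathbf 1\{e^{s-t}<p(x)\}.$$
Integrating in $s$ gives
$$\langle F_a,\,F_{a+t}(\cdot+v,\cdot)\rangle=e^{-t/2}O_v(t),\qquad \langle F_a,F_{a+t}\rangle=e^{-|t|/2}.\tag{1}$$
Let $\mathsf A F(x,s)=\mathbb E F(x+\theta,s)$. Then $\langle F_a,\mathsf AF_{a+t}\rangle=e^{-t/2}\bar O(t)$. The operator $\mathsf A$ is the Fourier multiplier $\Omega_n(|\omega|)$, where $\Omega_n(r)=\mathbb E\cos(r\theta_1)$.

## 3 Limit Theorem

Let $\mathcal N$ be the set of laws on $[0,\infty)$ with mean at most 1. For $\nu\in\mathcal N$ and independent $W,W'\sim\nu$, put
$$O_\nu(t)=\mathbb E\min(W,e^tW').$$
If $g=T[P,Q]$ and $\nu$ is the law of the likelihood ratio $dQ/dP$ under $P$, then $O_\nu$ is the overlap of
$$g\otimes g^{-1}=T[P\times Q,\;Q\times P].$$
Every $\nu\in\mathcal N$ arises in this way.

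**Definition.** An ROC function is a *mirror mixture* if its overlap equals $\int O_\nu\,\pi(d\nu)$ for a probability measure $\pi$ on $\mathcal N$. The set of mirror mixtures is denoted by $\mathcal M$.

We state the finite-dimensional result first and derive the limit theorem from it. Both are proved in Appendix A.

**Theorem 3.1.**

1. *Every noise $X$ in $\mathbb R^n$ satisfies $d(\bar T_X,\mathcal M)\le1/n$.*
2. *Let $g\in\mathcal M$, $n\ge2$ and $\eta>0$. There is a spherically symmetric noise in $\mathbb R^n$ with $d(T_v,g)\le\eta$ for every unit vector $v$, and with*
$$O_v(t)\ge O_g(t)-\eta(1+e^t)\qquad\text{for all }|v|\le1,\ t\in\mathbb R .$$

**Corollary 3.2.** *For an ROC function $g$, the following are equivalent.*

- (a) *There are noises $X_n\in\mathbb R^n$ with $d(T[X_n,X_n+\theta],g)\to0$ in probability.*
- (b) *There are noises $X_n\in\mathbb R^n$ with $\sup_{|v|=1}d(T[X_n,X_n+v],g)\to0$.*
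- (c) *The function $g$ is a mirror mixture.*

*Moreover, suppose noises $X_n$ have Fisher information matrices with operator norm $\|\mathcal I_n\|_2=o(n)$. Then every subsequence has a further subsequence along which the convergence in (a) holds for some $g\in\mathcal M$.*

**Remark 1.** The last assertion covers the normalization $\mathcal I_n=I_n$ of [DSZ21]. It describes what remains of their central limit theorem when log-concavity, (D1) and (D2) are all dropped.

**Remark 2.** A single direction obeys no such restriction. For product noise, the ROC function along the first axis is that of the first coordinate, which can be chosen freely.

**Why two mirror-image factors appear.** As an averaging operator, a random unit shift is close to a Gaussian shift. A Gaussian shift is the difference of two independent half-steps from a common midpoint. Given the midpoint, the density values at the two endpoints are independent and identically distributed. These values are $W$ and $W'$.

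## 4 The Usable Privacy Budget via Positive Definiteness

Let $\tau_n(\varepsilon,\delta)$ be the supremum of $\mathrm{TV}(\bar T_X)$ over all $(\varepsilon,\delta)$-DP noise in $\mathbb R^n$. Define
$$\tau_*(\varepsilon,\delta)=\tanh(\varepsilon/4)+2e^{-\varepsilon/2}\delta,\qquad \kappa_n=-\min_{r\ge0}\Omega_n(r).$$
With $m=n/2-1$ we have $\Omega_n(r)=\Gamma(m+1)(2/r)^mJ_m(r)$. The Bessel function $J_m$ is positive on $(0,m]$ and bounded by 1. For $n\ge3$ this gives
$$\kappa_n\le\Gamma(m+1)(2/m)^m=O\big(\sqrt n\,(2/e)^{n/2}\big).$$
Numerically, $\kappa_2\approx0.403$, $\kappa_3\approx0.217$ and $\kappa_{10}\approx0.016$.

**Theorem 4.1.**

1. *For all $n,\varepsilon,\delta$, we have $\tau_n\le\tau_*+\kappa_n\tanh(\varepsilon/4)$.*
2. *If $\delta\le\frac14\tanh(\varepsilon/4)$, then $\tau_n\ge\tau_*$, even if only spherically symmetric noise is allowed.*
3. *If $\delta=0$, then $\tau_n\ge\tau_*+\frac12e^{-\varepsilon/2}\kappa_n\tanh(\varepsilon/4)$.*

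Parts 1 and 2 identify the limit. Part 3 shows that $\kappa_n$ is the exact order of convergence for pure DP. We prove the upper bound here and give the constructions in Appendix B.

*Proof of part 1.* By Plancherel's theorem, $\langle F,\mathsf AF\rangle\ge-\kappa_n\|F\|^2$. Take $F=\sum_{j=1}^N(-1)^jF_{j\varepsilon}$, divide by $N$ and let $N\to\infty$. The inner products in (1) decay geometrically, so
$$\sum_{j\in\mathbb Z}(-1)^je^{-j\varepsilon/2}\,\bar O(j\varepsilon)\ \ge\ -\kappa_n\sum_{j\in\mathbb Z}(-1)^je^{-|j|\varepsilon/2}=-\kappa_n\tanh(\varepsilon/4).\tag{2}$$
For $j\ge0$ let $\Delta_j=1-\bar O(j\varepsilon)$. This sequence is nonnegative and nonincreasing, with $\Delta_0=\mathrm{TV}(\bar T_X)$ and $\Delta_1\le\delta$. By the symmetry of $\bar O$, the left side of (2) equals
$$\tanh(\varepsilon/4)-\Delta_0+2\big(e^{-\varepsilon/2}\Delta_1-e^{-\varepsilon}\Delta_2+e^{-3\varepsilon/2}\Delta_3-\cdots\big).$$
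The alternating series is at most its first term, which is at most $e^{-\varepsilon/2}\delta$. Rearranging proves the claim. ∎

Geometrically, $\bar T_X(\alpha)\ge\max\{f_{\varepsilon,\delta}(\alpha),1-\tau_n-\alpha\}$, so the corner of the polygon is cut off. For $\delta=0$ the limit of this bound is $f_{\varepsilon/2,0}\otimes f_{\varepsilon/2,0}$. This is the curve of two randomized responses with budget $\varepsilon/2$ each, familiar from RAPPOR [EPK14].

Inequality (2) also gives a necessary condition for membership in $\mathcal M$. By Corollary 3.2, its left side is nonnegative when $\bar O$ is replaced by the overlap of any mirror mixture. For $f_{\varepsilon,\delta}$ that sum is $(1-\delta)(\tanh\frac\varepsilon4-\tanh\frac\varepsilon2)$. For the $(\varepsilon,0)$-DP Laplace mechanism it is $\tanh\frac\varepsilon4-(1-e^{-\varepsilon/2})$. Both are negative, so neither curve is a high-dimensional limit.

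## 5 Log-Concave Noise and GDP

Set
$$B_s(x)=\mathbb E(s\theta_1-x)_+,\qquad c_n=\mathbb E(\theta_1)_+,\qquad\delta'=\log\frac1{1-\delta}.$$
Let $\lambda$ be the solution in $[\varepsilon,\infty)$ of $B_\lambda(\varepsilon)=\delta'$, and define
$$\mu=\sqrt{2\pi}\,c_n\lambda,\qquad\gamma=\frac{e^\varepsilon-1}{\varepsilon}\,\delta'.$$
If $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^n$, then $\chi\theta_1$ is standard normal. Hence $\mu=\lambda/\mathbb E\chi$, and $\sqrt{n-1}\le\mathbb E\chi\le\sqrt n$.

**Theorem 5.1.** *Let $X$ be log-concave and $(\varepsilon,\delta)$-DP.*

1. *We have $\bar T_X\ge G_\mu-\gamma$ and $\mathrm{TV}(\bar T_X)\le\mu/\sqrt{2\pi}$.*
2. *Let $\delta>0$, $L=\log(e+\varepsilon/\delta)$ and $0<\eta\le1$. Then $T_\theta\ge G_{(1+\eta)\mu}-\gamma$ except with probability at most $CL\eta^{-1}e^{-c\eta^2n/L}$, where $c,C>0$ are universal.*
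3. *Fix $\varepsilon$, and let $n\to\infty$ and $\delta\to0$ at any rates. Then $\mu\sim\varepsilon/\sqrt{n(1-\delta^{2/n})}$. For a suitable $\lambda_1$, the noise with density proportional to $e^{-\lambda_1|x|}$ is $(\varepsilon,\delta)$-DP and has total variation $(1+o(1))\mu/\sqrt{2\pi}$ in every unit direction.*

In part 3 we have $\gamma=o(\mu)$, so $\mu$ cannot be reduced by any constant factor. The extremal noise is the $\ell_2$ mechanism studied in [JKY25]. The conclusion has to be one-sided, since uniform noise on a ball has a curve of the form $f_{0,\delta}$.

**Remark 3.** For fixed $\varepsilon$ and $\delta>0$, the parameter $\mu$ converges as $n\to\infty$ to the solution $\mu_\infty$ of $\mathbb E(\mu_\infty Z-\varepsilon)_+=\delta'$. The Gaussian mechanism with that parameter satisfies
$$1-O_{G_{\mu_\infty}}(\varepsilon)=\int_0^{\mu_\infty}\Phi'\Big(\frac\varepsilon s-\frac s2\Big)ds\le e^{\varepsilon/2}\int_0^{\mu_\infty}\Phi'\Big(\frac\varepsilon s\Big)ds=e^{\varepsilon/2}\delta'.$$
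So, up to $\gamma$, every log-concave $(\varepsilon,\delta)$-DP noise is asymptotically at least as private in most directions as the Gaussian calibrated to $(\varepsilon,e^{\varepsilon/2}\delta')$.

**Remark 4.** The guarantee composes. Put $\gamma_1=\gamma/(2\Phi(-\mu/2))$ and suppose $k\gamma_1<1$. Comparing overlaps for $t\ge0$ and using symmetry gives $\bar T_X\ge G_\mu\otimes f_{0,\gamma_1}$. By the composition theorem of [DRS22], $k$ adaptive releases with fresh rotations have ROC function at least $G_{\sqrt k\mu}\otimes f_{0,k\gamma_1}$. When $\delta=0$, each release is $\varepsilon/\sqrt{n-1}$-GDP with no error term.

The theorem also applies to zero-concentrated DP (zCDP) [BS16]. Chen, Pandey and Awan [CPA26] found the optimal conversion from $\rho$-zCDP to GDP for general mechanisms. Its parameter lies between $\sqrt{\pi\rho}$ and $\sqrt{8\rho}$, whereas the Gaussian mechanism has $\sqrt{2\rho}$. For high-dimensional log-concave noise this loss vanishes in most directions.

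**Corollary 5.2.** *For all $\rho,\eta>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a log-concave noise in $\mathbb R^n$ is $\rho$-zCDP for shifts $|v|\le1$, then $T_\theta\ge G_{\sqrt{2\rho}}-\eta$ with probability at least $1-e^{-cn}$.*

*Proof.* By [BS16, Proposition 1.3], the noise is $(\varepsilon,\delta)$-DP for every $\varepsilon>\rho$, with $\delta=e^{-(\varepsilon-\rho)^2/(4\rho)}$. As $\varepsilon\to\infty$ we have $\gamma\to0$. Also $\mu_\infty\to\sqrt{2\rho}$, because $\log\mathbb E(sZ-\varepsilon)_+\sim-\varepsilon^2/(2s^2)$ for each $s>0$. Fix a large $\varepsilon$ and apply part 2 of Theorem 5.1 with a small tolerance, using $\|G_a-G_b\|_\infty\le|a-b|$. ∎

Finally, unimodality is already enough to keep a noise far from the bound of Theorem 4.1.

**Proposition 5.3.** *Suppose $X$ is $(\varepsilon,\delta)$-DP and all sets $\{p>u\}$ are convex. In the regime of Theorem 5.1(3),*
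$$\mathrm{TV}(\bar T_X)\le(1+o(1))\,\frac{e^\varepsilon-1}{\varepsilon}\cdot\frac{\mu}{\sqrt{2\pi}}\longrightarrow0 .$$

## 6 Conclusions and Future Work

High dimension restricts the ROC function of additive noise to the mirror mixtures, and imposes no further restriction. This class allows a total variation of $\tanh(\varepsilon/4)+2e^{-\varepsilon/2}\delta$. Log-concavity reduces the usable budget essentially to what the Gaussian mechanism spends. Our extremal constructions are very spread out, and we do not propose them as accurate mechanisms.

Three questions remain. We do not know whether the rate $1/n$ in Theorem 3.1 is sharp. We have not computed $\lim_n\tau_n$ for large $\delta$. Theorem 5.1 constrains the limits of log-concave noise, but an exact description of that subset of $\mathcal M$ is open.

## Appendices Overview

Appendix A proves the limit theorem. Appendix B gives the constructions for Theorem 4.1. Appendix C treats log-concave noise, and Appendix D treats unimodal noise.

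## A Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1(1).* Let $y(s)=\mathbb E\cos(s\sqrt n\,\theta_1)=\Omega_n(s\sqrt n)$. The radial Helmholtz equation $\Omega_n''+\frac{n-1}r\Omega_n'+\Omega_n=0$ becomes
$$y'+sy=\frac{y'-sy''}{n}.$$
Since $n\mathbb E\theta_1^2=1$, we have $|y''|\le1$ and $|y'(s)|\le s$ for $s\ge0$. Thus $|(e^{s^2/2}y)'|\le\frac2n se^{s^2/2}$. Integration gives $|y(s)-e^{-s^2/2}|\le2/n$.

Let $\mathsf H$ be the operator that averages over shifts with law $N(0,I_n/n)$. The last bound says that $\|\mathsf A-\mathsf H\|\le2/n$. Put $O^{\mathsf H}(t)=e^{t/2}\langle F_0,\mathsf HF_t\rangle$. By (1),
$$|\bar O(t)-O^{\mathsf H}(t)|\le\frac{2e^{t/2}}n\le\frac{1+e^t}{n}.$$

It remains to show that $O^{\mathsf H}$ is the overlap of a mirror mixture. Write the Gaussian shift as $N'-N$, where $N,N'$ are independent with law $N(0,I_n/(2n))$. Substituting $x=z+N$ yields
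$$O^{\mathsf H}(t)=\int\mathbb E\min\{p(z+N),e^tp(z+N')\}\,dz .$$
The function $q(z)=\mathbb E\,p(z+N)$ is a positive probability density. Let $\nu_z$ be the law of $p(z+N)/q(z)$, which has mean 1. Then $O^{\mathsf H}(t)=\int O_{\nu_z}(t)\,q(z)\,dz$, as required. ∎

The converse needs two lemmas.

**Lemma A.1.** *The set $\mathcal M$ is compact. Finite mixtures built from laws with bounded support and mean exactly 1 are dense in it.*

*Proof.* The set $\mathcal N$ is compact in the weak topology. The map $\nu\mapsto O_\nu(t)$ is continuous on it, because $\mathbb E\min(W,e^tW')^2\le e^t\,\mathbb EWW'\le e^t$ gives uniform integrability. Hence $\mathcal M$ is a continuous image of the compact set of probability measures on $\mathcal N$.

Laws with bounded support and mean 1 are dense in $\mathcal N$: truncate, then restore the mean with a small distant atom. Finitely supported measures on this dense subset are dense among all $\pi$. ∎

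**Lemma A.2.** *Let $\nu$ have bounded support and mean 1. Let $w$ be an even, 1-periodic function that is nonincreasing on $[0,\frac12]$ and has distribution $\nu$ under Lebesgue measure on $[0,1]$. Consider the density*
$$p_R(x)\propto w(|x|^2)\,e^{-|x|/R}.$$
*For each $t$, as $R\to\infty$, we have $O_v(t)\to O_\nu(t)$ for $|v|=1$, and $\liminf_R\inf_{|v|\le1}O_v(t)\ge O_\nu(t)$.*

*Proof.* We use the following fact. If a real random variable $V$ has a density, then $mV+b$ modulo 1 converges to the uniform law in total variation as $m\to\infty$, uniformly in $b$. This is clear for step densities, which are dense in $L^1$.

Let $Y$ have density proportional to $e^{-|y|}$. By the fact, the normalizing factor $\mathbb E\,w(R^2|Y|^2)$ tends to 1. By symmetry take $v=re_1$ with $0\le r\le1$, and substitute $x=Ry-v/2$ in $O_v(t)$. At both $x$ and $x+v$, the exponential factor equals $e^{-|y|+O(1/R)}$. Therefore, uniformly in $r$,
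$$O_v(t)=\mathbb E\min\{w(V_R),\,e^tw(V_R+2RrY_1)\}+o(1),\qquad V_R=|RY-v/2|^2 .$$
Given $Y_1$, the variable $V_R$ is a constant plus $R^2(Y_2^2+\dots+Y_n^2)$. Apply the fact conditionally and use dominated convergence. Again uniformly in $r$,
$$O_v(t)=\mathbb E\,h(2RrY_1)+o(1),\qquad h(s)=\int_0^1\min\{w(u),e^tw(u+s)\}\,du .$$
Since $\int_0^1h=O_\nu(t)$, one more application of the fact settles the case $r=1$.

For general $r$ it suffices to show that $\mathbb E\,h(2RrY_1)\ge\int_0^1h$. The superlevel sets of $w$ are concentric arcs of $\mathbb R/\mathbb Z$. The intersection of two arcs shrinks as their centers move apart. By the layer-cake formula, $h$ is therefore even and nonincreasing on $[0,\frac12]$.

The function $e^{-\sqrt s}$ is completely monotone, so $Y$ is a mixture of centered isotropic Gaussians. The density of a centered Gaussian modulo 1 is even and nonincreasing on $[0,\frac12]$, as the Jacobi triple product shows. For $r>0$ the same then holds for the density of $2RrY_1$ modulo 1. Chebyshev's inequality for similarly ordered functions gives the claim. For $r=0$ it follows from $h(0)=\max h$. ∎

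*Proof of Theorem 3.1(2).* By Lemma A.1 we may assume that $O_g=\sum_{i=1}^k\pi_iO_{\nu_i}$, with each $\nu_i$ as in Lemma A.2. Let $p^{(i)}$ be the density from that lemma for $\nu_i$ at scale $R^i$, and put $p=\sum_i\pi_ip^{(i)}$. For nonnegative numbers,
$$\sum_i\min(a_i,b_i)\le\min\Big(\sum_ia_i,\sum_jb_j\Big)\le\sum_{i,j}\min(a_i,b_j).$$
For $i<j$, the ball of radius $R^{i+1/2}$ has mass tending to 1 under $p^{(i)}$ and to 0 under $p^{(j)}$. This remains true after shifts of length at most 1, so the cross terms integrate to $o(1)$.

Both conclusions of Lemma A.2 therefore hold for $p$, with $O_g$ in place of $O_\nu$. After division by $1+e^t$ they hold uniformly in $t$, by the equicontinuity and decay noted in Section 2. ∎

*Proof of Corollary 3.2.* Theorem 3.1(2) gives (c)⇒(b), and (b)⇒(a) is immediate. Under (a), bounded convergence gives $\bar T_{X_n}\to g$. Theorem 3.1(1) and compactness of $\mathcal M$ then give (c).

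For the last assertion, the Cauchy–Schwarz inequality gives
$$|O_v(t)-O_{v'}(t)|\le e^t\int|(v-v')\cdot\nabla p|\le e^t\|\mathcal I_n\|_2^{1/2}|v-v'| .$$
By the Poincaré inequality on the sphere, $\operatorname{Var}O_\theta(t)\le e^{2t}\|\mathcal I_n\|_2/(n-1)\to0$. Hence $d(T_\theta,\bar T_{X_n})\to0$ in probability. By Theorem 3.1(1) and compactness, every subsequence of $\bar T_{X_n}$ has a further subsequence converging to a point of $\mathcal M$. ∎

## B Proof of the Lower Bounds in Theorem 4.1

*Proof of part 2.* Let $k=e^{\varepsilon/2}$, $s\in[0,\frac12]$ and $\sigma=s(1-s)$. Let $\nu$ give the points $c,\ ck^2,\ ck^4$ probabilities proportional to $1-s,\ k^{-1},\ sk^{-2}$, where $c$ makes the mean equal to 1. Put
$$Q=(1-s+k^{-1}+sk^{-2})(1-s+k+sk^2)=\frac{(1+k)^2}{k^2}\big(k+\sigma(k-1)^2\big).$$
From $1-O_\nu(t)=\mathbb E(W-e^tW')_+$ we obtain
$$\delta_s:=1-O_\nu(\varepsilon)=\frac{(k^2-1)\sigma}{Q},\qquad 1-O_\nu(0)=\frac{(k^2-1)\big(k+\sigma(k^2+1)\big)}{k^2Q}.$$
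Consequently
$$1-O_\nu(0)-\frac2k\,\delta_s=\frac{k^2-1}{(1+k)^2}=\tanh(\varepsilon/4).$$
As $s$ goes from 0 to $\frac12$, the value $\delta_s$ moves continuously from 0 to $\frac{k^2}{(1+k)^2}\tanh(\varepsilon/4)$, which is at least $\frac14\tanh(\varepsilon/4)$.

If $\delta>0$, choose $\delta_s$ slightly below $\delta$ and apply Theorem 3.1(2) with small $\eta$. The resulting noise is $(\varepsilon,\delta)$-DP, and its total variation is arbitrarily close to $\tau_*$.

If $\delta=0$, take $s=0$ and replace $\varepsilon$ by some $\varepsilon_1<\varepsilon$. The density of Lemma A.2 is then $(\varepsilon_1+1/R,0)$-DP. Let $R\to\infty$ and then $\varepsilon_1\uparrow\varepsilon$. ∎

*Proof of part 3.* Take $\varepsilon_1<\varepsilon$, $k=e^{\varepsilon_1/2}$ and $b=1/(1+k)<\frac12$. Choose $\omega\in\mathbb R^n$ with $\Omega_n(|\omega|)=-\kappa_n$. Writing $\operatorname{frac}$ for the fractional part, set
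$$K=\{x:\operatorname{frac}(|x|^2)<b(1+\cos(\omega\cdot x))\},\qquad p_R(x)\propto\big(1+(k^2-1)\mathbf 1_K(x)\big)e^{-|x|/R}.$$
This noise is $(\varepsilon_1+1/R,0)$-DP.

Let $Y$ be as in Lemma A.2, and let $v$ be a unit vector not parallel to $\omega$. We claim that, modulo 1, the triple
$$\big(|RY|^2,\ |RY+v|^2,\ \omega\cdot RY/(2\pi)\big)$$
converges weakly to the uniform law on the three-dimensional torus. Every nonzero integer combination of its entries is a nonconstant polynomial $a|x|^2+u\cdot x+a_0$ evaluated at $x=RY$. The corresponding Fourier coefficient tends to 0 under an isotropic Gaussian of growing variance. Since $Y$ is a Gaussian mixture, the claim follows by dominated convergence.

Let $\vartheta$ be a uniform angle. It follows that $\mathbb P(RY\in K)\to b$ and
$$\mathbb P(RY\in K,\ RY+v\notin K)\to b-b^2\,\mathbb E(1+\cos\vartheta)(1+\cos(\vartheta+\omega\cdot v))=b(1-b)-\tfrac{b^2}2\cos(\omega\cdot v).$$
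Since $1+(k^2-1)b=k$,
$$\mathrm{TV}(T_v)\to\frac{k^2-1}{k}\Big(b(1-b)-\frac{b^2}2\cos(\omega\cdot v)\Big)=\tanh(\varepsilon_1/4)\Big(1-\frac{\cos(\omega\cdot v)}{2k}\Big).$$
Average over $v$ and let $\varepsilon_1\uparrow\varepsilon$. ∎

## C Proof of Theorem 5.1

We may assume that $p=e^{-\varphi}$ is smooth and positive, with $\nabla p\in L^1$. Indeed, convolution with $N(0,I_n/j)$ has these properties and preserves both log-concavity and $(\varepsilon,\delta)$-DP. The smoothed densities converge in $L^1$ as $j\to\infty$, so all overlaps converge. A bound $g\ge G_m-\gamma$ is equivalent to $O_g\ge O_{G_m}-\gamma$, and so passes to the limit. For part 2, use the set of directions that are good for infinitely many $j$, which satisfies the same probability bound.

Write $\xi_v=v\cdot\nabla\varphi(X)$, which has mean zero. Put
$$I(a)=\Phi'(\Phi^{-1}(a)),\qquad\alpha_0=\Phi(-\varepsilon/\mu).$$

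### C.1 Lemmas

**Lemma C.1.** *For every unit vector $v$ and $x\ge0$, we have $\mathbb E(\xi_v-x)_+\le-\log O_v(x)$. In particular, $\mathbb E(\xi_v-\varepsilon)_+\le\delta'$.*

*Proof.* The function $(y,r)\mapsto\min\{p(y),e^{rx}p(y+rv)\}$ is log-concave. Marginals of log-concave functions are log-concave [Pré73], so $r\mapsto O_{rv}(rx)$ is log-concave. It equals 1 at $r=0$. Hence for $0<r\le1$,
$$\mathbb E\,\frac{\big(1-e^{rx+\varphi(X)-\varphi(X+rv)}\big)_+}{r}=\frac{1-O_{rv}(rx)}r\le\frac{1-O_v(x)^r}{r}.$$
Let $r\downarrow0$ and apply Fatou's lemma. ∎

The next lemma is where the dimension enters. A random direction turns the single constraint at $\varepsilon$ into a Gaussian bound at every smaller threshold.

**Lemma C.2.** *For $|x|\le\varepsilon$,*
$$\mathbb E(\xi_\theta-x)_+\le B_\lambda(x)\le\mathbb E(\mu Z-x)_+ .$$

*Proof.* The variables $\xi_\theta$, $\lambda\theta_1$ and $\mu Z$ are symmetric, so it suffices to take $x\ge0$. The second inequality is Jensen's, since $\mathbb E[\mu\chi\theta_1\mid\theta]=\lambda\theta_1$.

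For the first, let $S=|\nabla\varphi(X)|$. Then $\mathbb E(\xi_\theta-x)_+=\mathbb EB_S(x)$, and Lemma C.1 gives $\mathbb EB_S(\varepsilon)\le B_\lambda(\varepsilon)$. If $\delta=0$, this forces $S\le\varepsilon=\lambda$ almost surely, and we are done.

Suppose $\delta>0$, so that $\lambda>\varepsilon$. The density of $\theta_1$ is $(n-1)c_n(1-u^2)^{(n-3)/2}$, which gives
$$\partial_sB_s(x)=\mathbb E[\theta_1;\ \theta_1>x/s]=c_n\,(1-x^2/s^2)_+^{(n-1)/2}.\tag{3}$$
For $s>\varepsilon$, the ratio
$$\frac{\partial_sB_s(x)}{\partial_sB_s(\varepsilon)}=\Big(\frac{s^2-x^2}{s^2-\varepsilon^2}\Big)^{(n-1)/2}$$
is nonincreasing in $s$. Let $\Lambda$ be its value at $s=\lambda$. Then $s\mapsto B_s(x)-\Lambda B_s(\varepsilon)$ is nondecreasing on $[0,\lambda]$ and nonincreasing afterwards. Therefore
$$\mathbb EB_S(x)\le B_\lambda(x)+\Lambda\big(\mathbb EB_S(\varepsilon)-B_\lambda(\varepsilon)\big)\le B_\lambda(x).\qquad∎$$

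The last lemma is an infinitesimal form of group privacy [DRS22], with an error term.

**Lemma C.3.** *Let $m\ge\mu$, and let $a:[0,1]\to[0,1]$ be continuously differentiable. Suppose that $a'\le\varepsilon\min(a,1-a)+\delta'$ everywhere, and that $a'\le mI(a)$ whenever $a\in[\alpha_0,1-\alpha_0]$. Then $1-a(1)\ge G_m(a(0))-\gamma$.*

*Proof.* Let $J(a)=\min\{mI(a),\varepsilon a,\varepsilon(1-a)\}$. Outside $[\alpha_0,1-\alpha_0]$, the inequality $\Phi'(z)\ge z\Phi(-z)$ gives $mI(a)\ge\varepsilon\min(a,1-a)$. Hence $a'\le J(a)+\delta'$ everywhere. The function $J$ is concave with endpoint slopes $\pm\varepsilon$, so it is $\varepsilon$-Lipschitz.

Let $b'=J(b)$ with $b(0)=a(0)$. Grönwall's inequality gives $a(1)\le b(1)+\gamma$. If $b(0)\in(0,1)$, then $(\Phi^{-1}(b))'\le m$, so $1-b(1)\ge G_m(a(0))$. If $b(0)\in\{0,1\}$, then $b$ is constant and the same bound holds. ∎

### C.2 Main proof

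**Part 1.** Given a test $\psi(x,v)\in[0,1]$, let $a(r)=\mathbb E\,\psi(X+r\theta,\theta)$. Its two errors are $a(0)$ and $1-a(1)$. Differentiating the shifted density gives, for every real $x$,
$$a'(r)=\mathbb E[\psi(X+r\theta,\theta)\,\xi_\theta]\le x\,a(r)+\mathbb E(\xi_\theta-x)_+ .\tag{4}$$
Take $x=\pm\varepsilon$. Lemma C.1 and the identity $\mathbb E(\xi_v+\varepsilon)_+=\varepsilon+\mathbb E(\xi_{-v}-\varepsilon)_+$ yield
$$a'\le\varepsilon\min(a,1-a)+\delta'.$$
If $a\in[\alpha_0,1-\alpha_0]$, take $x=-\mu\Phi^{-1}(a)\in[-\varepsilon,\varepsilon]$. Lemma C.2 yields
$$a'\le xa+\mathbb E(\mu Z-x)_+=\mu I(a).$$
Lemma C.3 now gives $\bar T_X\ge G_\mu-\gamma$. Taking $x=0$ gives $a'\le B_\lambda(0)=\mu/\sqrt{2\pi}$, which is the bound on total variation.

**Part 2.** Let $z=\varepsilon/\mu$. By Lemma C.2,
$$\delta\le\delta'=B_\lambda(\varepsilon)\le\mu\Phi'(z)=\mu I(\alpha_0).$$
If $z\ge1$, this implies $\delta\le\varepsilon e^{-z^2/2}$. Thus $z^2\le2L$ in all cases. Define
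$$S_v(a)=\sup\{\mathbb E[\psi(X)\xi_v]:\ 0\le\psi\le1,\ \mathbb E\psi(X)=a\}.$$
This function is nonnegative, sublinear in $v$ and concave in $a$, and it vanishes at $a=0$ and $a=1$. As in (4), $S_v(a)\le xa+\mathbb E(\xi_v-x)_+$ for every $x$. In particular, for unit $v$,
$$S_v(a)\le\varepsilon\min(a,1-a)+\delta'.\tag{5}$$

Fix $a\in[\alpha_0,1-\alpha_0]$. The choice $x=-\mu\Phi^{-1}(a)$ gives $\mathbb ES_\theta(a)\le\mu I(a)$. Since $\min(a,1-a)\le2I(a)$, inequality (5) gives $S_v(a)\le(2z+1)\mu I(a)$. By sublinearity, $v\mapsto S_v(a)/(\mu I(a))$ is $4\sqrt L$-Lipschitz. Lévy's concentration inequality on the sphere therefore gives
$$\mathbb P\big(S_\theta(a)>(1+\eta/3)\mu I(a)\big)\le2e^{-c\eta^2n/L}.$$

Apply this at the points $a_j=\alpha_0(1+\eta/3)^j\le\frac12$ and at their reflections $1-a_j$. There are $O(L/\eta)$ such points, because $\log(1/\alpha_0)=O(L)$. Suppose $v$ lies in none of the exceptional sets. For $a_j\le a\le\min(a_{j+1},\frac12)$, concavity gives
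$$S_v(a)\le\frac a{a_j}S_v(a_j)\le(1+\eta/3)^2\mu I(a_j)\le(1+\eta)\mu I(a).$$
The range $a\ge\frac12$ is symmetric. For any test $\psi$, the function $a(r)=\mathbb E\psi(X+rv)$ satisfies $a'\le S_v(a)$. In view of (5), Lemma C.3 applies with $m=(1+\eta)\mu$.

**Part 3.** Put $r=\varepsilon/\lambda$ and $y=r\sqrt n$, so that $\mu\sim\varepsilon/y$. If $\delta=0$, then $r=1$ and the formula for $\mu$ is immediate. Otherwise, integrating (3) gives
$$\delta'=\varepsilon c_n\int_r^1(1-u^2)^{(n-1)/2}u^{-2}\,du .\tag{6}$$
The derivative of $-(1-u^2)^{(n+1)/2}u^{-3}$ equals this integrand times a factor between $n+1$ and $n+1+3/r^2$. Since $c_n\asymp n^{-1/2}$, there are constants $C_1,C_2>0$, depending only on $\varepsilon$, with
$$C_1\frac{(1-r^2)^{(n+1)/2}}{y^3+y}\le\delta'\le C_2\frac{(1-r^2)^{(n+1)/2}}{y^3}.$$
As $\delta\to0$, the lower bound forces $y\to\infty$, and hence $\mu\to0$. Taking logarithms,
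$$\log\frac1\delta=\frac{n+1}2\log\frac1{1-r^2}+O(\log y).$$
The main term is at least $y^2/2$, so $\log\frac1{1-r^2}\sim\frac2n\log\frac1\delta$. The map $s\mapsto1-e^{-s}$ preserves asymptotic equivalence of positive sequences. Thus $r^2\sim1-\delta^{2/n}$, which proves the formula for $\mu$.

Now choose $\lambda_1\ge\varepsilon$ with $B_{\lambda_1}(\varepsilon)=\varepsilon\delta/(e^\varepsilon-1)$. The same calculation gives $\lambda_1\sim\lambda$. For the density proportional to $e^{-\lambda_1|x|}$, each $\xi_v$ with $|v|=1$ has the law of $\lambda_1\theta_1$. This density is positive and Lipschitz with integrable gradient, so (4) and the first assertion of Lemma C.1 apply in each fixed direction.

By (4), $a'\le\varepsilon a+B_{\lambda_1}(\varepsilon)$. Hence $a(s)\le e^\varepsilon a(0)+\delta$ for $s\le1$, and the noise is $(\varepsilon,\delta)$-DP. Lemma C.1 with $x=0$ gives
$$\mathrm{TV}(T_v)\ge1-e^{-c_n\lambda_1}\sim\mu/\sqrt{2\pi}.$$
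Part 1 supplies the matching upper bound. ∎

## D Proof of Proposition 5.3

Assume first that $\delta>0$, and let $r=\varepsilon/\lambda<1$. For $u>0$ put $K_u=\{p>u\}$ and $K_u'=\{p>ue^{-\varepsilon}\}$. Let $C_u$ be the set of $x\in K_u$ such that the ball of radius $r$ about $x$ lies in $K_u'$. All three sets are convex.

By the layer-cake formula,
$$\delta\ge1-\bar O(\varepsilon)=\int_0^\infty\!\!\int_{K_u}\mathbb P(x+\theta\notin K_u')\,dx\,du .$$
If $x\in K_u\setminus C_u$, some point within distance $r$ of $x$ lies outside $K_u'$. A separating hyperplane then shows that $\mathbb P(x+\theta\notin K_u')\ge\mathbb P(\theta_1>r)$. Comparing the density of $\theta_1$ with the integrand in (6) gives $\mathbb P(\theta_1>r)\ge(n-1)r^2\delta'/\varepsilon$. Therefore
$$m:=\int_0^\infty\operatorname{vol}(K_u\setminus C_u)\,du\le\frac{\varepsilon}{(n-1)r^2}=O(\mu^2).$$

For a convex body $C$, the volume of $C\setminus(C-\theta)$ is at most the area of the projection of $C$ along $\theta$. By Cauchy's formula, this area has mean $c_n\operatorname{area}(\partial C)$. By Steiner's formula,
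$$r\operatorname{area}(\partial C_u)\le\operatorname{vol}(K_u')-\operatorname{vol}(C_u).$$
Sets $C_u$ of zero volume contribute nothing. Since $\int\operatorname{vol}(K_u')\,du=e^\varepsilon$ and $\int\operatorname{vol}(C_u)\,du=1-m$, we obtain
$$\mathrm{TV}(\bar T_X)=\int_0^\infty\mathbb E\operatorname{vol}\big(K_u\setminus(K_u-\theta)\big)\,du\le m+\frac{c_n}r\,(e^\varepsilon-1+m).$$
Now $c_n/r=\mu/(\varepsilon\sqrt{2\pi})$ and $\mu\to0$, which proves the claim.

If $\delta=0$, the same argument gives $m=0$ for every $r<1$, and we let $r\uparrow1$. ∎
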